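# Classification of Bounded Functional Data with Crowdsourced Labels and Measurement Error of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Annotators may label a clean image while the analyst receives only a contaminated copy. Correcting for such error ordinarily requires its distribution, replicates or validation data. We show that the labels of two annotators can take their place. We assume that the labels are conditionally independent given the clean image, that its possibly infinitely many scores have a positive smooth density on a box, and that the annotators' response functions satisfy two explicit conditions along the edges at one corner. The response functions are then identified, up to translation, under independent additive error with an arbitrary unknown law. If every score affects the labels, the laws of the scores and of their errors are identified as well. One annotator is not enough. When the labels depend on $d$ given scores with known range and the model is Hölder smooth of order $\beta>d$, we construct an estimator that uses no information about the error law. Its squared risk is $O(n^{-2\beta/(2\beta+2\alpha+d)})$ for every ordinary smooth error of order $\alpha$, and $O\{(\log\log n/\log n)^{2\beta}\}$ for every error. For Laplace-type and Gaussian errors, respectively, these rates cannot be improved even when the error law is known.

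*Key words and phrases:* Blind deconvolution, Errors in variables, Functional data analysis, Identifiability, Minimax rate, Noisy annotations.

## 1. Introduction

Training data for image classification can be imperfect in two ways. The labels come from fallible annotators, and the stored images may be degraded versions of what those annotators saw. A classifier fitted to degraded images learns a blurred relation between image and label. This distorts the decision rule for clean images and the assessment of the annotators.

Wang, Yi and Cao (2026) address the first imperfection. They represent an image by its projection scores and treat the labels as conditionally independent given the image. They close by proposing an extension to covariate measurement error. Standard methods for that problem need a known error law, repeated measurements or a validation sample (Carroll et al., 2006; Yi, 2017). An image archive may offer none of these, but it often contains several readings of each image.

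This paper shows that two readings can be enough. Labels that are independent given the clean image become dependent given a blurred one, because each carries information that the blur has removed. Under our conditions, only one way of removing the blur restores their independence. For Laplace-type and Gaussian errors, finding it costs nothing in the rate of convergence.

### 1.1. Related work

Methods for crowdsourced labels model the annotators through confusion matrices (Dawid and Skene, 1979; Tanno et al., 2019; Ibrahim et al., 2023). Egami and Shin (2026) use several conditionally independent measurements for inference about a latent categorical variable. None of these works treats a continuous input observed with error of unknown law.

For a known error law, Fan (1991) and Fan and Truong (1993) obtained optimal rates for density estimation and regression. An unknown law can be learned from replicates (Li and Vuong, 1998; Delaigle et al., 2008). Hu and Schennach (2008) use an instrument, under an injectivity condition that a finitely valued instrument cannot meet for a continuous covariate.

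Other results require no auxiliary data. Butucea and Matias (2005) allow an unknown scale, and Delaigle and Hall (2016) allow an unknown symmetric error. Schennach and Hu (2013) identify a regression whose response has an independent additive error, which excludes class labels. Gassiat et al. (2022) require the error to split into two independent blocks, and their rates are logarithmic.

The closest idea to ours comes from multichannel blind deconvolution. Xu et al. (1995) eliminate an unknown common input through *cross-relations*, and Harikumar and Bresler (1999) treat images. These methods identify finite filters whose transforms have no common factor. We use the same elimination, but common factors do occur in our model (Section 5), and stability must be proved in infinite dimensions. Our use of a corner as a reference point has an analogue in phase retrieval (Fienup, 1983).

### 1.2. Contributions

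First, we identify the model with infinitely many scores, instance-dependent annotators and an arbitrary error law (Theorem 1). The theorem covers every model that meets the stated conditions, with no genericity or coprimality assumption. Second, for finitely many scores we show that the cross-relations determine the model with Lipschitz stability (Theorem 2). Third, we obtain risk bounds for every error law (Theorem 3), and matching lower bounds for known Laplace-type and Gaussian errors (Theorem 4). To our knowledge, polynomial minimax rates for a known error law have not previously been attained from one contaminated measurement and categorical labels when that law is unspecified.

Section 2 gives the model and Section 3 the estimator. Section 4 states the main results. Section 5 gives two non-identifiable examples, and Section 6 discusses limitations. The theorems are proved in the Supplementary Material that follows the references.

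## 2. Notation and framework

Let $X=\sum_{j\in\mathcal J}\xi_j\psi_j$ be a random image, where $\{\psi_j\}$ is a given orthonormal system and $\mathcal J$ is $[d]=\{1,\dots,d\}$ or $\mathbb N^+$. There are $R$ annotators, whose labels form the vector $\widetilde Y\in[K]^R$. We observe $n$ independent copies of $(W,\widetilde Y)$, where $W=X+U$. In terms of score sequences,
$$w=\xi+u .$$

**Assumption 1.** *(a) The error $U$ is independent of $(X,\widetilde Y)$.*

*(b) There are probability vectors $p^{(r)}(x)\in\mathbb R^K$ such that*
$$\mathbb P(\widetilde Y=y\mid\xi=x)=\prod_{r=1}^R[p^{(r)}(x)]_{y_r}.$$

We call $p^{(r)}$ the *response function* of annotator $r$. Part (b) is the factorization used by Wang, Yi and Cao (2026). They take $p^{(r)}=A^{(r)}f$, where $A^{(r)}$ is a confusion matrix and $f$ is the conditional distribution of the true label. We do not need this form, so the confusion may depend on the image. Nothing is assumed about the law of $U$. It may be spatially dependent, skewed, discrete or without moments.

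A constant can be moved between $X$ and $U$. The scores will be bounded, and we remove this ambiguity by placing the lower endpoint of each score at zero.

We write $e_j$ for the $j$th unit vector, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm, and $\|\cdot\|_T$ for the $L^2$ norm on $\{|t|\le T\}$. Functions on a box are extended by zero, and $\mathcal FP(t)=\int e^{-it\cdot x}P(x)\,dx$. For two vectors, let
$$a\wedge a'=(a_ya'_{y'}-a_{y'}a'_y)_{y,y'}.$$
This array vanishes exactly when $a$ and $a'$ are linearly dependent.

## 3. Simultaneous estimation of response functions and score density

### 3.1. Eliminating the error distribution

In this section the responses depend on the first $d$ scores, and we discard the others. Let $q$ be the density of these scores. Their joint law with the labels is described by the vector-valued function
$$P(x)=q(x)\,p^{(1)}(x)\otimes\cdots\otimes p^{(R)}(x).\tag{3.1}$$
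Let $\varphi(t)=\mathbb Ee^{-it\cdot u}$, and define
$$\widehat G(t)=\frac1n\sum_{l=1}^n\big(\mathbb I(\widetilde Y_l=y)\big)_{y\in[K]^R}\;e^{-it\cdot w_l}.$$
Its mean is $G=\varphi\,\mathcal FP$. Since $\varphi$ is a scalar,
$$G\wedge\mathcal FP=0.\tag{3.2}$$
These cross-relations do not involve the error law.

### 3.2. The estimator

Put $\omega(t)=\prod_{j=1}^d(1+|t_j|)$. For a class $\mathcal M$ of functions of the form (3.1), specified in Section 4.2, define
$$\widehat P\in\operatorname*{arg\,min}_{Q\in\mathcal M}\ \sup_{T\ge1}\ T^{-d/2}\big\|\omega\,\widehat G\wedge\mathcal FQ\big\|_T.\tag{3.3}$$
The factors of $\widehat P$ are the estimators $\widehat q$ and $\widehat p^{(r)}$. The weight $\omega$ offsets the decay of $\mathcal FQ$. The supremum over $T$ avoids choosing a bandwidth, whose best value would depend on the unknown error.

## 4. Theoretical properties

### 4.1. Identifiability

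We return to the model with finitely or infinitely many scores.

**Assumption 2.** *The scores take values in $B=\prod_{j\in\mathcal J}[0,b_j]$, where $b_j>0$ and $\sum_jb_j^2<\infty$. They have a density $q$ with respect to $\bigotimes_jg_j(s)\,ds$, where $g_j$ is a positive $C^1$ probability density on $[0,b_j]$. The function $q$ is positive on $B$. The functions $q,p^{(1)},\dots,p^{(R)}$ and their first partial derivatives are continuous on $B$.*

All of $b_j$, $g_j$ and $q$ are unknown. For finite $\mathcal J$, the condition on the scores says only that they have a positive $C^1$ density on a box. Call score $j$ *active* if some response function depends on it.

**Assumption 3.** *For each active score $j$:*

*(a) $p^{(r)}(b_je_j)\ne p^{(r)}(0)$ for at least one annotator $r$;*

*(b) $\partial_jp^{(r)}(0)\neq0$ for at least two annotators $r$.*

**Remark 1.** Suppose that $p^{(r)}=A^{(r)}f$ and that two of the confusion matrices are invertible. Assumption 3 then reads $f(b_je_j)\ne f(0)$ and $\partial_jf(0)\ne0$. It holds for every functional multinomial logistic model, and for every binary single-index model whose link has a positive derivative. It does not restrict $f$ away from the edges at the origin. After reflecting coordinates, any corner can serve as the origin.

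**Theorem 1.** *Suppose that two models satisfy Assumptions 1–3 and give the same law to $(W,\widetilde Y)$.*

*(i) They have the same active scores, the same ranges for these scores, and the same response functions.*

*(ii) If every score is active, they also have the same law of $\xi$ and the same law of $u$.*

**Remark 2.** In case (ii), the contaminated data determine the joint law of the clean image and its labels. Every quantity that is identified without measurement error therefore remains identified. Separating $A^{(r)}$ from $f$ requires the same conditions as in the error-free problem, such as those of Ibrahim et al. (2023).

For a model $Q$, let $Q_J$ be the vector of joint Lebesgue densities of the first $J$ scores and the labels. Let $\widehat G_J$ be computed from the first $J$ observed scores.

**Corollary 1.** *Fix $B$ and the $g_j$. Let $\mathcal C$ be a set of functions of the form (3.1) on $B$ that satisfy Assumptions 2 and 3, and suppose that $\mathcal C$ is compact in the uniform norm and contains the truth. Under Assumption 1, the response functions of any minimizer over $\mathcal C$ of*
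$$\sum_{J\in\mathcal J}2^{-J}\sup_{t\in\mathbb R^J,\ |t|\le1}\big|\widehat G_J(t)\wedge\mathcal FQ_J(t)\big|$$
*converge uniformly to the true ones, almost surely.*

### 4.2. Function class and stability

For the rest of Section 4, the responses depend on the first $d$ scores, whose range is known to be $[0,1]^d$. No condition is imposed on the other scores.

Fix $\beta>d$ and $L\ge1$. Let $\mathcal M=\mathcal M(\beta,L)$ consist of the functions (3.1) such that:

- $q\ge1/L$ is a probability density on $[0,1]^d$;
- $q$ and each $p^{(r)}$ have Hölder norm $\|\cdot\|_{C^\beta}$ at most $L$;
- for every $j\in[d]$, $|p^{(r)}(e_j)-p^{(r)}(0)|\ge1/L$ for at least one $r$, and $|\partial_jp^{(r)}(0)|\ge1/L$ for at least two $r$.

This class is compact in $C^d$. Integration by parts gives
$$\omega\,|\mathcal FQ|\le C\|Q\|_{C^d}.\tag{4.1}$$
Hence the criterion in (3.3) is continuous on $\mathcal M$ and has a measurable minimizer. In Theorems 2 and 3, $C$ depends only on $(\beta,L,d,K,R)$.

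**Theorem 2.** *For all $P,Q\in\mathcal M$,*
$$\|Q-P\|\le C\,\|\omega\,\mathcal FP\wedge\mathcal FQ\|.$$

**Remark 3.** The reverse inequality follows from (4.1). Thus passing to the cross-relations loses no derivatives. This is why ignorance of the error law need not affect the rate.

### 4.3. Convergence rates

Define the risk
$$\mathcal R_n=\sup_{P\in\mathcal M}\mathbb E\Big\{\|\widehat q-q\|^2+\sum_{r=1}^R\|\widehat p^{(r)}-p^{(r)}\|^2\Big\}.$$

**Theorem 3.** *Under Assumption 1, the estimator (3.3) satisfies the following for every error law and every $n\geq3$.*

*(i) We have*
$$\mathcal R_n\le C\inf_{T\ge1}\Big\{T^{-2\beta}+\frac{T^d}{n\min_{|t|\le T}|\varphi(t)|^2}\Big\}.$$
*In particular, if $|\varphi(t)|\ge c(1+|t|)^{-\alpha}$ for some $c>0$ and $\alpha\geq0$, then $\mathcal R_n=O(n^{-2\beta/(2\beta+2\alpha+d)})$.*

*(ii) Choose $\rho\in(0,1]$ with $|\varphi(t)|\ge1/2$ for $|t|\le\rho$, as is always possible. Then*
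$$\mathcal R_n\le C_\rho(\log\log n/\log n)^{2\beta},$$
*where $C_\rho$ depends on the error law only through $\rho$.*

Call an error law *Laplace-type of order $\alpha$* if $1/\varphi$ is a polynomial of degree $\alpha$ and the support of the law contains the origin. Examples are the multivariate Laplace law, and laws with independent Laplace or integer-shape gamma coordinates.

**Theorem 4.** *Let $K,R\ge2$ and let $L$ be sufficiently large. Fix an error law and reveal it to the statistician. There is $c>0$ such that, for all large $n$ and every estimator $\widetilde p$,*
$$\sup_{P\in\mathcal M}\mathbb E\|\widetilde p-p^{(1)}\|^2\ge\begin{cases}c\,n^{-2\beta/(2\beta+2\alpha+d)}&\text{if the error is Laplace-type of order }\alpha,\\ c\,(\log\log n/\log n)^{2\beta}&\text{if the error is nondegenerate Gaussian.}\end{cases}$$

**Remark 4.** Suppose annotator 1 reports the true label with probability $1-\epsilon>1/K$ and otherwise errs uniformly, with $\epsilon$ unknown. Then
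$$[p^{(1)}]_k=\frac{\epsilon}{K-1}+\Big(1-\frac{K\epsilon}{K-1}\Big)f_k .$$
By the usual plug-in inequality, the rule $\arg\max_k[\widehat p^{(1)}]_k$ has expected excess risk $O(\mathcal R_n^{1/2})$ for the true label of a clean image. It is trained without observing a true label or a clean image.

## 5. Examples of non-identifiability

### 5.1. One annotator

**Proposition 1.** *Let $d=1$, $K=2$ and $R=1$. There are two smooth models on $[0,1]$ with the same observed law whose most probable labels differ on an interval. Both have symmetric errors and satisfy Assumptions 1, 2 and 3(a), and both have $\partial_1p^{(1)}(0)\ne0$.*

*Proof.* Let $v(x)=30x^2(1-x)^2$, $\ell(x)=x-1/4$ and $L_\tau=1+\tau\,d^2/dx^2$, for $\tau\in\{1/20,1/40\}$. With $s=x(1-x)$,
$$q_\tau=L_\tau v=30(s^2-12\tau s+2\tau).$$
This is a positive density on $[0,1]$, because $\tau<1/18$. For small $\epsilon>0$, the pair $P^\tau_\pm=L_\tau\{v(1/2\pm\epsilon\ell)\}$ defines a model with response probability
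$$f_\tau=1/2+\epsilon(\ell+2\tau v'/q_\tau).$$
We have $f_\tau(1)-f_\tau(0)=\epsilon$ and $f_\tau'(0)=3\epsilon$.

Let $m$ be the logistic density. Since $m''=m(1-6m)$ and $m\le1/4$, each $L_\tau m$ is a symmetric density. Give model $\tau$ the error density $L_{\tau'}m$, where $\tau'$ is the other value. The zero extension of $v$ is $C^1$, so both models have the observed densities $L_\tau L_{\tau'}[\{v(1/2\pm\epsilon\ell)\}*m]$.

The zeros of $f_\tau-1/2$ are those of $\ell v+\tau(\ell v''+2v')$. The two models have no such zero in common, because $\ell v''+2v'$ is nonzero at $0$, $1/4$ and $1$. Since $f_\tau-1/2$ changes sign, the most probable labels differ on an interval. ∎

Passing this single label through any number of confusion matrices leaves the two models indistinguishable. Independence given the image therefore cannot be replaced in Theorem 1 by independence given one shared random label.

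### 5.2. Gaussian scores

Assumption 2 cannot simply be dropped. The following example is in the spirit of Reiersøl (1950). Let $\xi\sim N(0,\Sigma)$ and $u\sim N(0,3I-\Sigma)$ in $\mathbb R^2$, and let all responses be fixed functions of $\theta\cdot\xi$. The choices
$$\Sigma=I,\ \ \theta=(1,0)\qquad\text{and}\qquad\Sigma=\begin{pmatrix}2&1\\1&1\end{pmatrix},\ \ \theta=(1,-1)$$
give the same law to $(w,\theta\cdot\xi)$. No number of annotators can distinguish them.

## 6. Discussion

A second annotator is usually regarded as a check on the first. Under our assumptions, the pair also corrects the measurement of the input, and for Laplace-type and Gaussian errors it does so at the rate available with a known error law.

The results have several limitations. The error must be additive and independent of what the annotators saw. The score density must stay positive up to the boundary of a box. The rates require $\beta>d$ and a known range, and with infinitely many active scores we prove only identifiability and consistency. The constant in Theorem 2 comes from a compactness argument and may be large. Finally, (3.3) is a nonconvex problem, and we make no claim about its computation.

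# Supplementary Material

Let $\mathcal LD(z)=\int e^{-z\cdot x}D(x)\,dx$. For compactly supported functions, write $D\sim P$ if $\mathcal LP\wedge\mathcal LD=0$ on $\mathbb C^d$. The transforms are entire, so this holds as soon as $\mathcal FP\wedge\mathcal FD$ vanishes near the origin. We repeatedly use the identity
$$z\int_0^1e^{-zs}F(s)\,ds=F(0)-e^{-z}F(1)+\int_0^1e^{-zs}F'(s)\,ds.\tag{S1}$$
When a coordinate $j$ is fixed, we write $x=(s,x')$ and $z=(z_j,z')$, and set
$$P_{z'}(s)=\Big(\prod_{i\ne j}z_i\Big)\int e^{-z'\cdot x'}P(s,x')\,dx'.\tag{S2}$$

## S1. Two lemmas

For $\nu\in\{0,1,\dots\}^d$, let $\gamma_\nu$ be the product measure on $[0,\infty)^d$ whose $j$th factor is the unit mass at $0$ if $\nu_j=0$, and $v^{\nu_j-1}dv/(\nu_j-1)!$ otherwise. Its Laplace transform is $z^{-\nu}$, and $\gamma_\nu([0,x])=x^\nu/\nu!$. We write $|\nu|=\sum_j\nu_j$.

The first lemma describes the solutions of the cross-relations. Although $P$ is only $C^1$, every solution is obtained from it by an analytic filter.

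**Lemma S1.** *Let $P$ be a $C^1$ vector-valued function on $[0,1]^d$, with $P(0)$ and $P(e_j)$ linearly independent for each $j$. If $D\in L^2([0,1]^d)$ and $D\sim P$, then*
$$D=\sum_\nu c_\nu\,\gamma_\nu*P\quad\text{a.e. on }[0,1]^d,$$
*for scalars satisfying $|c_\nu|\le C^{1+|\nu|}$. In particular, $D$ has a version that is continuous on $[0,1]^d$, with $D(0)=c_0P(0)$.*

*Proof.* Put $\widetilde P(z)=z_1\cdots z_d\,\mathcal LP(z)$ and fix $j$. Apply (S1) to $F(s)=P(se_j)$. By linear independence,
$$|F(0)-e^{-z_j}F(1)|\ge c(1+|e^{-z_j}|).$$
The integral on the right of (S1) is $o(1+|e^{-z_j}|)$ as $|z_j|\to\infty$ in $\mathbb C$. To see this, approximate $F'$ uniformly by a polynomial and integrate by parts.

Moreover, $P_{z'}\to F$ in $C^1[0,1]$ as the coordinates of $z'$ tend to $+\infty$ along the real axis. By (S1) again, there are $c,M>0$ such that, for every $j$,
$$|\widetilde P(z)|\ge c(1+|e^{-z_j}|)\qquad\text{if }|z_j|\ge M\text{ and }z'\in[M,\infty)^{d-1}.\tag{S3}$$

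On these sets, $D\sim P$ defines a scalar function $\kappa$ of $\lambda=(1/z_1,\dots,1/z_d)$ by
$$\mathcal LD(z)=\kappa(\lambda)\widetilde P(z).$$
There we also have $|\mathcal LD(z)|\le C(1+|e^{-z_j}|)$, so $\kappa$ is uniformly bounded. For fixed real values of the other coordinates in $(0,1/M)$, it is holomorphic in $0<|\lambda_j|<1/M$, and hence extends to the whole disc. Its value at $\lambda_j=0$ is zero, because $\mathcal LD(z)\to0$ as $z_j\to+\infty$.

We now use the separate analyticity argument of Bernstein (1912). Expand the bounded continuous function $\kappa$ on $(0,1/(2M))^d$ in tensor Chebyshev polynomials, with coefficients $a_\nu$. The disc $|\lambda_j|<1/M$ contains the Bernstein ellipse with parameter 2 of the interval $[0,1/(2M)]$. Integrating first in $\lambda_j$ therefore gives $|a_\nu|\le C2^{-\nu_j}$.

This holds for each $j$, so $|a_\nu|\le C2^{-|\nu|/d}$. The series thus extends $\kappa$ holomorphically to a complex neighborhood of the closed cube, which contains $\lambda=0$. The extension vanishes when any $\lambda_j=0$. Consequently, near the origin,
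$$\kappa(\lambda)=\lambda_1\cdots\lambda_d\sum_\nu c_\nu\lambda^\nu,\qquad|c_\nu|\le C^{1+|\nu|}.$$

It follows that $\mathcal LD=\sum_\nu c_\nu z^{-\nu}\mathcal LP$ for large real $z$. Since $|\gamma_\nu*P(x)|\le Cx^\nu/\nu!$, the series $\sum_\nu c_\nu\gamma_\nu*P$ converges locally uniformly on the orthant and grows at most exponentially. It equals $D$ almost everywhere, by uniqueness of Laplace transforms. Each term is continuous on the cube, and the terms with $\nu\ne0$ vanish at the origin. ∎

The second lemma uses conditional independence. Choose two annotators $r\ne r'$ and labels $k,k'$. For a vector $a$ indexed by $[K]^R$, let $a_{00},a_{10},a_{01},a_{11}$ be the sums of its entries over all $y$, over $\{y_r=k\}$, over $\{y_{r'}=k'\}$, and over $\{y_r=k,y_{r'}=k'\}$, respectively. Define the symmetric bilinear form
$$\mathcal B(a,a')=a_{00}a'_{11}+a_{11}a'_{00}-a_{10}a'_{01}-a_{01}a'_{10}.$$
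If $P$ has the form (3.1), with $h_1=[p^{(r)}]_k$ and $h_2=[p^{(r')}]_{k'}$, then
$$\mathcal B\{P(x),P(\bar x)\}=q(x)q(\bar x)\{h_1(x)-h_1(\bar x)\}\{h_2(x)-h_2(\bar x)\}.\tag{S4}$$
In particular, $\mathcal B(P,P)=0$ pointwise.

**Lemma S2.** *Let $P$ have the form (3.1) on $[0,1]^d$, with $C^1$ factors and $q>0$ not necessarily normalized. Suppose that Assumption 3(a) and (b) hold for every $j\in[d]$. Let $D\in L^2([0,1]^d)$ satisfy $D\sim P$, and suppose that either*

*(i) $D$ is continuous on the cube, $D(0)\ne0$, and $\mathcal B(D,D)=0$ for every choice of $\mathcal B$; or*

*(ii) $\mathcal B(P,D)=0$ almost everywhere for every choice of $\mathcal B$.*

*Then $D$ is a constant multiple of $P$.*

*Proof.* Proportional tensor products of probability vectors have equal factors. Assumption 3(a) therefore makes $P(0)$ and $P(e_j)$ linearly independent. By Lemma S1, $D=c_0P+E$, where
$$E=\gamma*P,\qquad\gamma=\sum_{\nu\ne0}c_\nu\gamma_\nu .$$
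In both cases,
$$\mathcal B(P,E)+\theta\,\mathcal B(E,E)=0\quad\text{on }[0,1]^d.\tag{S5}$$
Here $\theta=1/(2c_0)$ in case (i), where $c_0\neq0$, and $\theta=0$ in case (ii).

Suppose that $c_\nu\ne0$ for some $\nu\ne0$. Choose such an index $\nu^*$ with $m=|\nu^*|$ minimal, and put $\gamma^*=\sum_{|\nu|=m}c_\nu\gamma_\nu$. Let $S=\{i:\nu_i^*>0\}$ and pick $j\in S$. By Assumption 3(b), we can choose $\mathcal B$ so that $\partial_jh_1(0)\,\partial_jh_2(0)\ne0$.

Fix $x\in[0,1]^d$ and let $\epsilon\downarrow0$. On $[0,\epsilon x]$, the total variations of $\gamma$ and $\gamma-\gamma^*$ are $O(\epsilon^m)$ and $O(\epsilon^{m+1})$. By bilinearity and (S4),
$$\mathcal B(E,E)(\epsilon x)=O(\epsilon^{2m+2}),$$
and
$$\mathcal B(P,E)(\epsilon x)=\epsilon^{m+2}q(0)^2\int_{[0,x]}\{\nabla h_1(0)\cdot v\}\{\nabla h_2(0)\cdot v\}\,\gamma^*(dv)+o(\epsilon^{m+2}).$$
Since $m\ge1$, (S5) forces the integral to vanish for every $x$. Hence the signed measure $\{\nabla h_1(0)\cdot v\}\{\nabla h_2(0)\cdot v\}\gamma^*(dv)$ is zero on the cube.

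Consider the relatively open face on which exactly the coordinates in $S$ are positive. On it, $\gamma^*$ has a polynomial density, which is nonzero because $c_{\nu^*}\ne0$. Neither linear form vanishes identically there, because $j\in S$. This is a contradiction, so $E=0$. ∎

## S2. Proofs of Theorem 1 and Corollary 1

Define $P$ on $B$ by (3.1). Let $Q$ be the corresponding function for the second model, whose other ingredients we mark with bars.

*Step 1: cross-relations.* For each $J$, equality of the observed laws gives $\varphi_J\mathcal FP_J=\bar\varphi_J\mathcal FQ_J$. Both characteristic functions are nonzero near the origin, so
$$Q_J\sim P_J\quad\text{for all }J.\tag{S6}$$

*Step 2: restriction to faces.* If two continuous functions on boxes are related by $\sim$, so are their restrictions to $x_j=0$. Indeed, multiply each transform by $z_j$ and let $z_j\to+\infty$. Letting $z_j\to-\infty$, with the corresponding normalizations, gives the same statement for their upper faces.

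Let $S\subset[J]$. Restrict (S6) to $x_j=0$ for $j\in[J]\setminus S$, and cancel the constants $g_j(0)$ and $\bar g_j(0)$. If $\mathcal J$ is infinite, let $J\to\infty$. By uniform continuity, the average of $P$ over the coordinates beyond $J$ converges uniformly to $P(x_S,0)$, and likewise for $Q$. We obtain
$$Q^S\sim P^S,\qquad P^S(x_S)=P(x_S,0)\prod_{j\in S}g_j(x_j),\tag{S7}$$
for every finite $S$, with $Q^S$ defined in the same way.

*Step 3: active scores and ranges.* Take $S=\{j\}$ and restrict to the two endpoints. The two models have the same responses at $0$, and their responses at $b_je_j$ and $\bar b_je_j$ agree. By Assumption 3(a), they have the same active scores.

Let $j$ be active and suppose that $\bar b_j<b_j$. Lemma S1, rescaled to $[0,b_j]$, says that the zero extension of $Q^{\{j\}}$ agrees almost everywhere with a continuous function on $[0,b_j]$. This is impossible, because it has a jump at $\bar b_j$. By symmetry, $\bar b_j=b_j$.

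*Step 4: responses.* For a finite set $S$ of active scores, (S7) and Lemma S2(i) give $Q^S=c_SP^S$ after rescaling. The responses therefore agree on the face spanned by $S$. The union of these faces is dense in the box of active scores, so continuity proves (i). Steps 2–4 used only (S6).

*Step 5: laws.* Suppose that all scores are active, and let $h$ be continuous on $B$. Sum the identity $Q^{[J]}=c_{[J]}P^{[J]}$ over labels and integrate it against $h(x_{[J]},0)$. As $J$ increases, the two integrals converge to the expectations of $h(\xi)$ under the two models, by uniform continuity. Taking $h=1$ gives $c_{[J]}\to1$, so the laws of $\xi$ agree.

The characteristic function of the first $J$ scores is real analytic, and hence nonzero on a dense set. Thus $\varphi_J=\bar\varphi_J$ for every $J$, which proves (ii). ∎

*Proof of Corollary 1.* Almost surely, $\widehat G_J\to\varphi_J\mathcal FP_J$ uniformly on the unit ball, for every $J$. All the transforms have norm at most one. The criterion therefore converges uniformly on $\mathcal C$ to a continuous function, which vanishes exactly when (S6) holds. Every limit point of a sequence of minimizers thus satisfies (S6), and by Steps 2–4 it has the true responses. The result follows because $\mathcal C$ is compact and the responses depend continuously on $Q\in\mathcal C$. ∎

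## S3. Proof of Theorem 2

Write $N_P(D)=\|\omega\,\mathcal FP\wedge\mathcal FD\|$ and $\eta=\min(\beta-d,1/2)$.

**Lemma S3.** *For all $P\in\mathcal M$, $D\in L^2([0,1]^d)$, $j\in[d]$ and $|h|\le1$,*
$$\|D(\cdot+he_j)-D\|\le CN_P(D)+C|h|^\eta\|D\|.$$

*Proof.* Let
$$V(x)=\partial_1\cdots\partial_d\int P(v)\wedge D(x-v)\,dv.$$
This function is supported in $[0,2]^d$, and $\|V\|\le CN_P(D)$.

Take $z'=(M+it_l)_{l\ne j}$ with $M\ge1$ and real $t_l$. Apply (S1) in each variable of $x'$ in (S2). Uniformly in $t'$ and $P$, this shows that $P_{z'}$ is bounded in $C^{1+\eta}[0,1]$ and that
$$|P_{z'}(s)-P(se_j)|\le C/M.$$
By compactness, $|P(0)\wedge P(e_j)|$ is bounded away from zero on $\mathcal M$. We may therefore fix $M$ so large that the linear map
$$a\mapsto\big(P_{z'}(0)\wedge a,\ P_{z'}(1)\wedge a\big)\tag{S8}$$
has a left inverse whose norm is bounded uniformly in $t'$ and $P$.

Let $D^\circ(s)$ and $V^\circ(s)$ be the Laplace transforms of $D$ and $V$ in $x'$, evaluated at $z'$. Then
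$$V^\circ(s)=P_{z'}(0)\wedge D^\circ(s)-P_{z'}(1)\wedge D^\circ(s-1)+H(s),$$
where
$$H(s)=\int_0^1P_{z'}'(v)\wedge D^\circ(s-v)\,dv.$$
Translating $P'_{z'}\mathbb I_{[0,1]}$ by $h$ changes it by at most $C|h|^\eta$ in $L^2$. By the Cauchy–Schwarz inequality, $\|H\|_{C^\eta}\le C\|D^\circ\|$.

The first two terms of $V^\circ$ are supported on $[0,1]$ and $[1,2]$, respectively. Hence, for almost every $s\in(0,1)$, the map (S8) sends $D^\circ(s)$ to
$$\big(V^\circ(s)-H(s),\ H(s+1)-V^\circ(s+1)\big).$$
Applying the left inverse writes $D^\circ$ on $(0,1)$ as a sum of two functions. One has $L^2$ norm at most $C\|V^\circ\|$, and the other has $C^\eta$ norm at most $C\|D^\circ\|$. Since $\eta\le1/2$, it follows that
$$\|D^\circ(\cdot+h)-D^\circ\|\le C\|V^\circ\|+C|h|^\eta\|D^\circ\|.$$
Square this inequality, integrate over $t'$, and apply Plancherel's theorem. The weight $\exp(-M\sum_{l\ne j}x_l)$ is bounded above and below on the supports involved, which gives the lemma. ∎

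Suppose that Theorem 2 is false. Since $\mathcal FP\wedge\mathcal FQ=\mathcal FP\wedge\mathcal F(Q-P)$, there are $P_m\ne Q_m$ in $\mathcal M$ such that
$$D_m=\frac{Q_m-P_m}{\|Q_m-P_m\|}\quad\text{satisfies}\quad N_{P_m}(D_m)\to0.$$
By Lemma S3 and the Kolmogorov–Riesz theorem, $\{D_m\}$ is relatively compact in $L^2$. Along a subsequence, $D_m\to D$ in $L^2$, while $P_m\to P$ and $Q_m\to Q$ in $\mathcal M$. The limit satisfies
$$\|D\|=1,\qquad D\sim P,\qquad\sum_y\int D_y=0.$$

If $Q\ne P$, then $D$ is a nonzero multiple of $Q-P$, so $Q\sim P$. Lemma S2(i) and normalization give $Q=P$, a contradiction.

If $Q=P$, we use $\mathcal B(P_m,P_m)=\mathcal B(Q_m,Q_m)=0$. These identities give $\mathcal B(P_m+Q_m,D_m)=0$, and in the limit $\mathcal B(P,D)=0$. By Lemma S2(ii), $D$ is a multiple of $P$. Its total mass is zero, so $D=0$, again a contradiction. ∎

## S4. Proof of Theorem 3

Put $D=\widehat P-P$, $F=\mathcal FP\wedge\mathcal FD$ and
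$$Z=\sup_{T\ge1}T^{-d/2}\|\widehat G-G\|_T .$$
The loss in $\mathcal R_n$ is at most $C\|D\|^2$, because $q$ and $qp^{(r)}$ are sums of entries of $P$, and $q,\widehat q\ge1/L$.

*Step 1: $\mathbb EZ^2\le C/n$.* Bounds of this kind appear in Sriperumbudur (2016), and we give a direct proof. Bound $\mathbb I(|t|\le T)$ by $\exp(1-|t|^2/T^2)$ and symmetrize with independent random signs $\sigma_l$. This gives
$$\mathbb EZ^2\le\frac C{n^2}\,\mathbb E\sup_T\sum_{l,l'}\sigma_l\sigma_{l'}\,\mathbb I(\widetilde Y_l=\widetilde Y_{l'})\,e^{-T^2|w_l-w_{l'}|^2/4}.$$
The diagonal contributes $n$. Conditionally on the data, list the $N\le n^2$ pairs $l<l'$ with equal labels in increasing order of $|w_l-w_{l'}|$. Let $S_m$ be the sum of $\sigma_l\sigma_{l'}$ over the first $m$ pairs. By Abel summation, the off-diagonal sum is at most $2\max_m|S_m|$ for every $T$.

The inequality of Bonami (1970) states that $\mathbb ES^4\le81(\mathbb ES^2)^2$ for a polynomial $S$ of degree two in random signs. Hence $\mathbb E(S_m-S_{m'})^4\le81(m-m')^2$. Each $S_m$ is a sum of at most one dyadic block of each length. There are at most $N2^{-a}$ blocks of length $2^a$, so
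$$\mathbb E\max_m|S_m|\le\sum_{a\geq0:\ 2^a\le N}(81N2^a)^{1/4}\le C\sqrt N\le Cn.$$
This proves the claim.

*Step 2: the basic inequality.* By (4.1), replacing $\widehat G$ with $G$ changes the criterion (3.3) by at most $CZ$, uniformly on $\mathcal M$. The resulting criterion vanishes at $P$ by (3.2). Its value at $\widehat P$ is therefore at most $CZ$, that is,
$$\|\varphi\,\omega F\|_T\le CT^{d/2}Z\qquad\text{for all }T\ge1.\tag{S9}$$

*Step 3: high frequencies.* We claim that
$$\|D\|\le C\|\omega F\|_T+CT^{-\beta}\qquad\text{for all }T\ge1.\tag{S10}$$
Theorem 2 and (4.1) give
$$\|D\|\le C\|\omega F\|_T+C\|\mathcal FD\|_{L^2(|t|>T)}.$$
Partition $[0,1]^d$ into cubes of side $\delta\ge1/T$. Taylor approximation gives a piecewise polynomial $S$ of bounded degree with $\|D-S\|\le C\delta^\beta$. By scaling and equivalence of norms on polynomials,
$$\|S(\cdot+h)-S\|^2\le C(|h|/\delta)\|S\|^2 .$$
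Average this over $|h|\le1/T$ and use Plancherel's theorem to obtain $\|\mathcal FS\|_{L^2(|t|>T)}\le C(\delta T)^{-1/2}\|S\|$. Therefore
$$\|D\|\le C\|\omega F\|_T+C(\delta T)^{-1/2}\|D\|+C\delta^\beta.$$
For $T\ge A$, take $\delta=1/\lfloor T/A\rfloor$, where the constant $A$ is large enough to absorb the middle term. For $T<A$, (S10) holds because $\|D\|$ is bounded.

Combining (S9), (S10) and Step 1 proves the first bound in (i). The choice $T=n^{1/(2\beta+2\alpha+d)}$ gives the stated rate.

*Step 4: arbitrary errors.* We extrapolate from low frequencies, as in Meister (2007) and Gassiat et al. (2022). Taking $T=1$ in (S9) gives $\|F\|_\rho\le CZ$. The function $F$ is the Fourier transform of a bounded function on $[0,2]^d$. Its Taylor polynomial $F_k$ of degree less than $k$ therefore satisfies
$$|F(t)-F_k(t)|\le(C|t|/k)^k.$$
Expand $F_k$ in tensor Legendre polynomials on the cube inscribed in $\{|t|\le\rho\}$. For $T\ge1$, this gives
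$$\sup_{|t|\le T}|F_k(t)|\le(CT/\rho)^k\rho^{-d/2}\|F_k\|_\rho.$$
It follows that, for a constant $C_1\ge1$,
$$\sup_{|t|\le T}|F(t)|\le(C_1T/\rho)^k\rho^{-d/2}Z+(C_1T/k)^k.$$
Take $k=\lceil eC_1T\rceil$ and $T=c\log n/\log\log n$. Choose $c$ so small that $(C_1T/\rho)^k\le n^{1/4}$ for all $n\ge n_0(\rho)$. Then (S10) yields
$$\|D\|\le CT^{3d/2}\big(\rho^{-d/2}n^{1/4}Z+e^{-T}\big)+CT^{-\beta}.$$
Step 1 now proves (ii) for large $n$. The remaining values of $n$ are covered by enlarging $C_\rho$. ∎

## S5. Proof of Theorem 4

Let $B_0=[1/4,3/4]^d$, and let $a=(1,-1,0,\dots,0)\in\mathbb R^K$. Choose a smooth function $\chi$ with $|\chi|\le1$ that vanishes on $B_0$ and at every $e_j$, and satisfies $\chi(0)\ne0$ and $\partial_j\chi(0)\ne0$ for every $j$. As a base model, take
$$q=1,\qquad p^{(r)}=K^{-1}\mathbf 1+\chi a/(4K)\quad(r\in[R]).$$
We perturb $p^{(1)}$ by $\phi a$, where $\phi$ is supported in $B_0$ and $\|\phi\|_{C^\beta}\le1/(4K)$. For large $L$, all these models belong to $\mathcal M$. Each entry of $P$ stays above a positive constant, and changes by $0$ or $\pm K^{1-R}\phi$. Let $\mu$ denote the error law.

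*Laplace-type errors.* Write $1/\varphi(t)=\pi(it)$, where $\pi$ is a real polynomial of degree $\alpha$. Then $\{\pi(\partial)h\}*\mu=h$ for every smooth compactly supported $h$.

Fix such a function $h\ne0$. For large $T$, place $N\asymp T^d$ functions
$$h_l=cT^{-\beta-\alpha}h\{T(\cdot-x_l)\}$$
with separated supports in $B_0$, and put $\phi_l=\pi(\partial)h_l$. For small $c$, every sum $\sum_l\theta_l\phi_l$ with $\theta\in\{0,1\}^N$ is an admissible perturbation. The leading homogeneous part of $\pi(\partial)$ does not annihilate $h$, so $\|\phi_l\|^2\asymp T^{-2\beta-d}$.

Changing $\theta_l$ changes each observed density by $0$ or $\pm K^{1-R}h_l$. On $B_0$, these densities are at least a constant times $\mu([-1/4,1/4]^d)>0$. The $\chi^2$ divergence between neighboring models is therefore at most
$$C\|h_l\|^2\le CT^{-2\beta-2\alpha-d}.$$
For $T=n^{1/(2\beta+2\alpha+d)}$, the divergence between their $n$-fold products is bounded. Assouad's lemma (Tsybakov, 2009, Chapter 2) then shows that every estimator misjudges a fixed fraction of the $\theta_l$ in expectation, for some $\theta$. The maximal risk is thus at least $cNT^{-2\beta-d}\asymp T^{-2\beta}$.

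*Gaussian errors.* Let $k=\lceil3\log n/\log\log n\rceil$. Take $2k$ smooth bumps $\phi_l$ with disjoint supports in $B_0$. Each has height $ck^{-\beta}$, width of order $1/k$ in $x_1$, and one common smooth factor in the other variables.

Consider the polytope of $\theta\in[-1,1]^{2k}$ for which $\phi=\sum_l\theta_l\phi_l$ satisfies
$$\int x_1^m\phi(x)\,dx_1=0,\qquad m=0,\dots,k-1.$$
These are $k$ homogeneous linear constraints, so a vertex of the polytope has at least $k$ coordinates equal to $\pm1$. The corresponding $\phi$ is admissible for small $c$, and $\|\phi\|^2\ge c'k^{-2\beta}$.

Let $m_0$ be the Gaussian error density. The $L^2$ norm of the $k$th Hermite polynomial gives $\|\partial_1^km_0\|_{L^1}\le C^k\sqrt{k!}$. Taylor's formula in $x_1$ and the vanishing moments then give
$$\|\phi*m_0\|_{L^1}\le\|\phi\|_{L^1}\,\|\partial_1^km_0\|_{L^1}/k!\le C^k/\sqrt{k!}=o(1/n).$$
The total variation distance between the laws of the sample under the base model and under its perturbation by $\phi$ therefore tends to zero. By Le Cam's two-point argument, the maximal risk is at least a constant times $\|\phi\|^2$, which is of the stated order. ∎
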